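# The SF Reinforce Algorithm Without the Dimension Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed functional (SF) Reinforce algorithm learns a policy from one number per episode, the return at a randomly perturbed parameter. Such methods are widely held to need more episodes than Reinforce, by a power of the number $d$ of parameters. We determine their complexity for log-linear policies on general state and action spaces. Suppose that episodes have at most $H$ stages and that the search is confined to a ball of radius $R$. In high dimension, finding an $\epsilon$-stationary policy that is not much worse than the initial one takes $(H+d/R^2)^2\epsilon^{-4}$ returns, up to logarithmic factors. A variant of SF Reinforce attains this bound, and no algorithm that sees only returns can improve on it. Without projection, the dimension disappears and the bound equals the standard guarantee for Reinforce. We also show that SF Reinforce reproduces the whole learning curve of a nearly exact policy gradient method, with a number of episodes independent of $d$. This holds also for two-layer networks of any width. The complexity bounds extend to stochastic shortest path problems, and the upper bound extends to average cost problems without regeneration epochs.

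## I. Introduction

Reinforce [25] estimates the policy gradient by multiplying the return of an episode by the gradient of its log-likelihood. It needs the visited states and actions and the derivatives of the policy. Bhatnagar [3] proposed SF Reinforce, which needs none of these. One episode is run at $\theta+\delta\Delta$, where $\Delta$ is a standard Gaussian vector in $\mathbb R^d$, and its return $G$ gives the estimate $\Delta G/\delta$. One-measurement estimates of this kind go back to [12, 20]; see also [4]. They also underlie evolution strategies [19]. The analysis in [3] is asymptotic, and the comparison with Reinforce and the average cost case are left there for future work.

Both algorithms use one episode per update, so the comparison comes down to the number of updates. With returns in $[-1,1]$ and at most $H$ stages, the standard analysis of Reinforce gives a gradient norm of at most $\epsilon$ after $O(H^2\epsilon^{-4})$ episodes, for every $d$ [7, 27]. Variance reduction lowers the power of $1/\epsilon$ to three [26]. The SF estimate, however, has second moment of order $d/\delta^2$. Vemula, Sun and Bagnell [23] prove a bound of order $d^2\epsilon^{-6}$ for search in parameter space, and identify the dependence on $d$ as its weakness. For objectives with $\beta$ derivatives, the bound of [1] is of order $d^2\epsilon^{-4-2/(\beta-1)}$.

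We prove that for log-linear policies the minimax number of episodes, over all algorithms that see only returns, is
$$
\widetilde\Theta\left(\Big(H+\frac d{R^2}\Big)^2\epsilon^{-4}\right)
\qquad\text{when } d\ge H\epsilon^{-2}\text{ and } R\ge 1000/\epsilon. \tag{1}
$$
Here $R\le\infty$ bounds the norm of the parameters that may be used, and the tilde hides logarithmic factors. Theorems 1 and 2 give the precise statements. The upper bound holds in every dimension, and for $R=\infty$ even its logarithmic factors are free of $d$.

Thus returns alone suffice for the guarantee of Reinforce, including its dependence on the horizon. They do not suffice for the rate $\epsilon^{-3}$. A factor $d^2$ is unavoidable if the search is projected onto a set of fixed radius. Theorem 3 goes beyond stationarity. Although the SF iterates are dominated by noise in Euclidean norm, the policies they define behave, at every step, like those of a policy gradient method with uniformly small gradient errors.

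The closest earlier results replace $d$ by the trace of the Hessian. This is done in [28] for nearly exact function values, where linear models are an example, and in [14] for two evaluations on a shared sample. See [15, 18] for recent developments. Our setting has a single return with noise of order one, and we obtain matching bounds in accuracy, horizon and radius.

Several of our ideas have precedents. Isotropic noise is known to be harmless to linear predictors in private learning [11], and a similar effect is reported for evolution strategies in [10]. Combining several radii to cancel bias is due to Fabian [6] and Polyak and Tsybakov [17]. Our lower bound controls mutual information by Fisher information, as in [2, 5].

## II. The Basic MDP Setting

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $\|\cdot\|_q$ the $L^q$ norm and TV the total variation distance. We write $Z$ for a vector with law $\gamma=N(0,I_d)$, independent of everything else. The letters $c,C$, with or without indices, denote positive absolute constants.

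### A. Episodes and Policies

The state and action spaces are standard Borel spaces. An episode starts from a fixed initial distribution and visits state-action pairs $(X_l,A_l)$, $0\le l<T$, before reaching a terminal state. Its return $G$ is a cost to be minimized and is a function of the trajectory, including the terminal state. Until Section IV-D we assume that
$$1\le T\le H,\qquad |G|\le1 .$$

Fix a reference policy $\mu(da|s)$. For $\theta\in\mathbb R^d$, consider the Boltzmann policy
$$\pi_\theta(da|s)\propto \exp(f_\theta(s,a))\,\mu(da|s).$$
Let $P_\theta$ be the law of an episode under $\pi_\theta$, and let $V(\theta)=E_\theta[G]$. The search starts at $\theta=0$. Theorems 1 and 2 concern the following class.

**Assumption 1.** The policy is log-linear: $f_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$ with $\phi$ measurable and $|\phi(s,a)|\le1$.

Any other initial parameter can then be absorbed into $\mu$. Theorem 3 needs only a weaker assumption.

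**Assumption 2.** For each $(s,a)$, the function $f_\theta=f_\theta(s,a)$ is twice continuously differentiable in $\theta$, with $f_0=0$, $|\nabla f_\theta|\le1$ and $E f_{\sigma Z}=0$ for all $\sigma>0$. Moreover,
$$|\nabla f_\theta-\nabla f_{\theta'}|\le|Q(\theta-\theta')|$$
for a matrix $Q=Q(s,a)$ of Frobenius norm at most one. Both $f$ and $Q$ are measurable in $(s,a)$.

Assumption 1 is the case $Q=0$. Another example is a two-layer network of any even width $p$ with symmetric initialization:
$$f_\theta(s,a)=p^{-1/2}\sum_{j=1}^p(-1)^j\psi\big(\langle\theta_j^\circ+\theta_j,\phi(s,a)\rangle\big).$$
Here $\psi\in C^2$ satisfies $|\psi'|,|\psi''|\le1$, and the initial weights $\theta^\circ_{2i-1}=\theta^\circ_{2i}$ are arbitrary. One takes $Qx=p^{-1/2}(\langle x_j,\phi(s,a)\rangle)_{j\le p}$.

### B. The Policy Gradient and Reinforce

Fix $\theta$. Let $\ell(x)=\log(dP_{\theta+x}/dP_\theta)$, and let $S=\nabla\ell(0)$ be the score. Then $V(\theta+x)=E_\theta[Ge^{\ell(x)}]$. Since $T\le H$, we may differentiate under the expectation:
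$$\nabla V(\theta)=E_\theta[GS],\qquad \nabla^2V(\theta)=E_\theta\big[G(SS^T+\nabla^2\ell(0))\big].$$
Under Assumption 2, $S$ is a sum of at most $H$ martingale differences, each with norm at most two and conditional second moment at most one. Also $\|\nabla^2\ell(0)\|\le3H$. Hence $E_\theta|S|^2\le H$, and
$$
|\nabla V|\le\sqrt H,\qquad\|\nabla^2V\|\le4H,\qquad \mathrm{TV}(P_\theta,P_{\theta'})\le\sqrt H\,|\theta-\theta'|. \tag{2}
$$
Reinforce takes the step $-\alpha GS$. By (2), its mean squared gradient over $N$ episodes is at most $2/(\alpha N)+2\alpha H^2$. This gives the bound $O(H^2\epsilon^{-4})$ quoted above.

### C. Learning from Returns Alone

A *return-only algorithm of radius $R$* knows the policy class but not the transition law. It chooses parameters of norm at most $R$, adaptively and possibly at random. For each choice it sees the return of one fresh episode. Finally it outputs $\hat\theta$ with $|\hat\theta|\le R$. We call $\hat\theta$ an *$(\epsilon,\kappa)$-solution* if
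$$
|\nabla V(\hat\theta)|\le\epsilon\qquad\text{and}\qquad V(\hat\theta)\le V(0)+\kappa. \tag{3}
$$
Without the second condition, one could often make the gradient small merely by saturating the policy with a huge random parameter. Formula (1) refers to $\kappa=1/16$ and success probability $2/3$.

## III. The Extrapolated SF Reinforce Algorithm

The algorithm has an order $k\ge1$, a radius $\delta>0$, a step size $\alpha>0$ and a budget of $N$ episodes. For $1\le j\le k$, let
$$w_j=\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!},\qquad \bar w=\sum_{j=1}^k\frac{|w_j|}j .$$
The $w_j$ are the Lagrange weights for extrapolating from the nodes $1,4,\dots,k^2$ to zero. They satisfy $|w_j|\le2$, so $\bar w\le2k$.

Set $\theta(0)=0$. At step $n$, do the following.

1. Independently draw $\Delta(n)\sim\gamma$ and $J_n\in\{1,\dots,k\}$ with $P(J_n=j)=|w_j|/(j\bar w)$.
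2. Run one episode with parameter $\theta(n)+J_n\delta\Delta(n)$ and observe its return $G^n$.
3. Draw $Y_n\in\{-1,1\}$ with conditional mean $G^n$, and set
$$
\theta(n+1)=\theta(n)-\alpha\,\bar w\,\mathrm{sgn}(w_{J_n})\,\Delta(n)\frac{Y_n}{\delta}. \tag{4}
$$

The output $\hat\theta$ is drawn uniformly from $\theta(0),\dots,\theta(N-1)$. If $R<\infty$, the algorithm stops and outputs $0$ as soon as one of these iterates or a proposed parameter has norm above $R$. For $k=1$, (4) is the recursion of [3] with constant gains, no projection and returns rounded to $\pm1$.

Let $\mathcal F_n$ be the history before step $n$, and define
$$F_\tau(\theta)=E\,V(\theta+\sqrt\tau Z),\qquad U=\sum_{j=1}^kw_jF_{j^2\delta^2},\qquad b=\frac{\alpha\bar w}{\delta}.$$
Gaussian integration by parts gives $E[V(\theta+\sqrt\tau Z)Z]=\sqrt\tau\,\nabla F_\tau(\theta)$. Therefore
$$
\theta(n+1)-\theta(n)=\pm b\,\Delta(n)=-\alpha\nabla U(\theta(n))+M_{n+1},\qquad E[M_{n+1}|\mathcal F_n]=0. \tag{5}
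$$
The sign in (5) is correlated with $\Delta(n)$.

## IV. Convergence Analysis

### A. The Upper Bound

Assumption 1 holds in this subsection. We first show that derivatives of $V$ along a Gaussian direction are bounded independently of $d$, although that direction has length about $\sqrt d$.

**Lemma 1.** There is $c_0\ge1$ with the following property. If each of $z_1,\dots,z_n$ is either $Z$ or a fixed unit vector, then for every $\theta$,
$$E\big|D^nV(\theta)[z_1,\dots,z_n]\big|\le(c_0n^3\sqrt H)^n .$$

*Proof.* For $B\subset\{1,\dots,n\}$, let $\ell_B$ be the derivative of $\ell$ at zero in the directions $z_i$, $i\in B$. Differentiating $E_\theta[Ge^{\ell(x)}]$ gives
$$D^nV(\theta)[z_1,\dots,z_n]=E_\theta\Big[G\sum_{\mathcal P}\prod_{B\in\mathcal P}\ell_B\Big],$$
where $\mathcal P$ ranges over the at most $n^n$ partitions of $\{1,\dots,n\}$. The trajectory here is independent of $Z$, and norms below are taken over both. We use $\|\langle Z,x\rangle\|_n\le\sqrt n\,|x|$ for fixed $x$.

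Suppose that $B=\{i\}$, so that $\ell_B=\langle S,z_i\rangle$. By [16], a martingale in Euclidean space with at most $H$ increments of norm at most two satisfies $P(|S|>x)\le2e^{-x^2/(8H)}$. Thus $\||S|\|_n\le C\sqrt{nH}$ and $\|\ell_B\|_n\le Cn\sqrt H$.

Suppose that $|B|=j\ge2$. Then $-\ell_B$ is the sum over $l<T$ of the joint cumulants of the variables $\langle z_i,\phi(X_l,\cdot)\rangle$, $i\in B$, under $\pi_\theta(\cdot|X_l)$. In the formula for a $j$th cumulant in terms of moments, the absolute values of the coefficients sum to at most $j^j$. By Hölder's inequality, each cumulant is therefore at most
$$j^j\prod_{i\in B}\Big(\int|\langle z_i,\phi(X_l,a)\rangle|^n\,\pi_\theta(da|X_l)\Big)^{1/n}$$
in absolute value. Given the trajectory, each factor has $L^n$ norm at most $\sqrt n$, by Fubini's theorem. Hence
$$\|\ell_B\|_{n/j}\le Hj^jn^{j/2}\le(n^{3/2}\sqrt H)^j.$$

Hölder's inequality with exponents $n/|B|$ now bounds the expected absolute value of each product by $(Cn^{3/2}\sqrt H)^n$. Summing over partitions proves the lemma. ∎

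From now on in this subsection we require
$$
c_0(3k)^3\sqrt H\,\delta\le\tfrac12 . \tag{6}
$$

**Proposition 1.** Under (6), $|U-V|\le4^{-k}$ and $|\nabla U-\nabla V|\le4^{-k}/\delta$ on $\mathbb R^d$.

*Proof.* Let $\mathcal L$ be the Laplacian. All derivatives of $V$ are bounded, by Lemma 1. The heat equation and Wick's formula give
$$\partial_\tau^kF_\tau(\theta)=2^{-k}E\,\mathcal L^kV(\theta+\sqrt\tau Z),\qquad E\,D^{2k}V(\theta)[Z,\dots,Z]=(2k-1)!!\,\mathcal L^kV(\theta).$$
The same identities hold for the derivative of $V$ along a fixed unit vector. Since $2^k(2k-1)!!\ge k!$, Lemma 1 yields
$$|\partial_\tau^kF_\tau|\le\frac{(c_0(3k)^3\sqrt H)^{2k}}{k!},\qquad|\partial_\tau^k\nabla F_\tau|\le\frac{(c_0(3k)^3\sqrt H)^{2k+1}}{k!}.$$
For a real function $h$ with $k$ continuous derivatives, the Lagrange remainder formula gives
$$\Big|h(0)-\sum_jw_jh(j^2\delta^2)\Big|\le\frac{\sup|h^{(k)}|}{k!}\prod_{j=1}^kj^2\delta^2=k!\,\delta^{2k}\sup|h^{(k)}|.$$
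Apply this to $F_\tau(\theta)$ and to its directional derivatives, and use (6). ∎

A Taylor expansion based on (2) would give an error of order $Hb^2d$ in each step. The next lemma removes the factor $d$, however the sign in (5) depends on the perturbation.

**Lemma 2.** Assume (6) and $\rho:=b/\delta\le1/2$. For every $\theta$,
$$\Big\|\max_{\varsigma=\pm1}\big|U(\theta+\varsigma bZ)-U(\theta)-\varsigma b\langle\nabla U(\theta),Z\rangle\big|\Big\|_2\le6k\rho^2 .$$

*Proof.* Fix $\tau\ge\delta^2$. Expand $x\mapsto V(\theta+\sqrt\tau x)$ in $L^2(\gamma)$ as $\sum_{i\ge0}h_i(x)$, where $h_i$ is its Hermite component of degree $i$. Then
$$h_0=F_\tau(\theta),\qquad h_1(x)=\sqrt\tau\langle\nabla F_\tau(\theta),x\rangle,\qquad\|h_i\|_2\le1.$$
Mehler's formula states that $Eh_i(rx+\sqrt{1-r^2}Z)=r^ih_i(x)$ for $|r|\le1$. Taking $r=\varsigma b/\sqrt\tau$, we obtain for almost every $x$
$$F_{\tau-b^2}(\theta+\varsigma bx)=\sum_{i\ge0}(\varsigma b/\sqrt\tau)^ih_i(x).$$
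For either sign, the terms with $i\ge2$ are bounded by $\sum_{i\ge2}\rho^i|h_i(x)|$. This has $L^2$ norm at most $2\rho^2$. By Lemma 1 and (6), we also have
$$|F_\tau-F_{\tau-b^2}|\le\tfrac12b^2\sup|\mathcal LV|\le32c_0^2Hb^2\le\rho^2 .$$
The claimed inequality thus holds for $F_\tau$ with right side $3\rho^2$. It remains to use $\sum_j|w_j|\le2k$. ∎

**Theorem 1.** Let Assumption 1 hold, let $0<\epsilon\le\kappa\le1/16$, and let $1000/\epsilon\le R\le\infty$. Put $\Lambda=H+d/R^2$. With suitable $k,\delta,\alpha$, the algorithm of Section III outputs an $(\epsilon,\kappa)$-solution with probability at least $3/4$, using
$$N\le C\,\frac{\Lambda^2}{\kappa\,\epsilon^4}\,\log^{15}(\Lambda/\epsilon)$$
episodes.

*Proof.* Take
$$k=\lceil C_1\log(\Lambda/\epsilon)\rceil,\quad\delta=\frac{c_1}{k^3\sqrt\Lambda},\quad t=\frac{240}{\epsilon^2},\quad N=\Big\lceil\frac{C_2k^3t^2}{\kappa\delta^4}\Big\rceil,\quad\alpha=\frac tN .$$
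Choose $c_1$ small, then $C_2$ large, then $C_1$ large. Then (6) holds, $N$ has the stated size, and
$$\rho\le2k\alpha/\delta^2\le1/2,\qquad4^{-k}/\delta\le\epsilon/4,\qquad\log N\le k.$$
We analyze the recursion without stopping and show at the end that stopping is unlikely.

Write $g_n=\nabla U(\theta(n))$. By (5) and Lemma 2,
$$
U(\theta(n+1))=U(\theta(n))-\alpha|g_n|^2+\langle g_n,M_{n+1}\rangle+\beta(n), \tag{7}
$$
where
$$E\sum_{n<N}|\beta(n)|\le6kN\rho^2\le24\kappa/C_2.$$
Since $|U|\le5/4$, summing (7) gives
$$
E\sum_{n<N}\alpha|g_n|^2\le3. \tag{8}
$$

*The gradient.* By (8), $E|\nabla U(\hat\theta)|^2\le3/t=\epsilon^2/80$. So $|\nabla U(\hat\theta)|\le\epsilon/2$ with probability at least $19/20$. In that case $|\nabla V(\hat\theta)|\le\epsilon$, by Proposition 1.

*The cost.* Each step is $\pm b\Delta(n)$, so $E[\langle g_n,M_{n+1}\rangle^2|\mathcal F_n]\le b^2|g_n|^2$. By (8), the martingale terms in (7) have total variance at most
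$$3b^2/\alpha\le12k^2\alpha/\delta^2\le\kappa^2/C_2.$$
By the inequalities of Doob and Markov, all their partial sums, and also $\sum_n|\beta(n)|$, are at most $\kappa/4$ with probability at least $1-112/C_2$. On this event $U(\theta(n))\le U(0)+\kappa/2$ for all $n\le N$. Since $|U-V|\le\kappa/4$, the second condition in (3) holds.

*The radius.* Every iterate and every proposed parameter has norm at most
$$\sum_{n<N}\alpha|g_n|+\max_{n\le N}\Big|\sum_{i=1}^nM_i\Big|+k\delta\max_{n<N}|\Delta(n)|.$$
By (8), Doob's inequality and Gaussian concentration, the expectation of this sum is at most
$$\sqrt{3t}+2b\sqrt{Nd}+k\delta\big(\sqrt d+\sqrt{2\log N}\big)\le\frac{27}\epsilon+5c_1R\le\frac R{20}.$$
Here we used $Nb^2\le\delta^2$ and $d/\Lambda\le R^2$. So the algorithm stops early with probability at most $1/20$.

The three failure probabilities sum to at most $1/4$. ∎

### B. The Lower Bound

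The hard instance has two parts. The last stage of an episode has a weak hidden feature, which a small parameter cannot exploit unless it is well aligned with that feature. The earlier stages form a test that large parameters fail.

Let $H\ge17$, $d\ge3$, $m=H-1$ and $\lambda>0$. The actions are $\pm1$, with $\mu$ uniform. Each state contains a vector $z$ with $|z|\le2$, and $\phi(s,a)=az/2$. Action $1$ thus has probability $\Psi(\langle\theta,z\rangle)$, where $\Psi(x)=1/(1+e^{-x})$. The transition law depends on a hidden vector $v\in\mathbb R^d$, as follows.

- A vector $z$ is drawn uniformly from the unit sphere and kept for $m$ stages. The state records the stage and the number of times action $1$ was taken. The test is passed if this number ends within $\sqrt m$ of $m/2$.
- In the last stage, $z=\lambda v/\sqrt d$.
- The return is $\pm1$. Its mean is $-1/2$ if the test was passed and the last action was $1$, and is zero otherwise.

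Let $q(\theta)$ be the probability of passing the test. Then
$$
V_v(\theta)=-\tfrac12\,q(\theta)\,\Psi\big(\lambda\langle\theta,v\rangle/\sqrt d\big). \tag{9}
$$
The instance satisfies Assumption 1 when $\lambda|v|\le2\sqrt d$. For other $v$ we still use (9) to define the law of the returns.

**Lemma 3.** The function $q$ is smooth and rotation invariant, $q(0)\ge3/4$, and $q(\theta)|\theta|\le16\sqrt{d/m}$.

*Proof.* We have $q(\theta)=Eh(\langle\theta,z\rangle)$, where
$$h(x)=\sum_{|i-m/2|\le\sqrt m}\binom mi\Psi(x)^i(1-\Psi(x))^{m-i}.$$
This gives smoothness and invariance. Chebyshev's inequality gives $q(0)\ge3/4$.

Substitute $p=\Psi(x)$, so that $dx=dp/(p(1-p))$. The $i$th term of $h$ then has integral $m/(i(m-i))$ over $\mathbb R$. This is at most $16/(3m)$, because $\sqrt m\le m/4$. There are at most $3\sqrt m$ terms, so $\int h\le16/\sqrt m$. Finally, for $\theta\ne0$ the density of $\langle\theta,z\rangle$ is at most $\sqrt d/|\theta|$. ∎

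We recall the logarithmic Sobolev inequality [9]. For a smooth positive probability density $h$ with respect to $\gamma$,
$$\int h\log h\,d\gamma\le\frac12\int\frac{|\nabla h|^2}h\,d\gamma.$$

**Lemma 4.** Let $v\sim\gamma$, and suppose that $N$ signs are observed. Given $v$ and the earlier signs, the $n$th sign equals $1$ with probability $p_n(v)\in(0,1)$. Here $p_n$ is smooth, may depend on the earlier signs, and satisfies $|\nabla p_n|^2\le Ip_n(1-p_n)$. Let $A\subset\mathbb R^d$ be a Borel set determined by the signs, with $\gamma(A)\le e^{-u}$ always, where $u>0$. Then
$$P(v\in A)\le\frac{NI/2+\log2}{u}.$$

*Proof.* Let $L(v)$ be the likelihood of the observed signs. Apply the logarithmic Sobolev inequality to the posterior density of $v$ and average over the signs. This bounds the mutual information between $v$ and the signs by $\frac12E|\nabla\log L(v)|^2$. Given $v$, the vector $\nabla\log L(v)$ is a sum of $N$ martingale differences, each with second moment at most $I$. So the mutual information is at most $NI/2$.

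If $v$ were independent of the signs, the event $\{v\in A\}$ would have probability at most $e^{-u}$. By the data processing inequality, the mutual information is at least $uP(v\in A)-\log2$. ∎

**Theorem 2.** There are absolute constants $c,\epsilon_0>0$ such that the following holds for $H\ge17$, $0<\epsilon\le\epsilon_0$, $1/\epsilon\le R\le\infty$ and $d\ge H/\epsilon^2$. Suppose that a return-only algorithm of radius $R$ uses $N$ episodes and, on every problem satisfying Assumption 1, outputs an $(\epsilon,1/16)$-solution with probability at least $2/3$. Then
$$N\ge c\Big(H+\frac d{R^2}\Big)^2\epsilon^{-4}.$$

*Proof.* Use the instance above with $v\sim\gamma$, and put
$$\lambda=100\epsilon,\qquad r=\min\big(R,16\sqrt{d/m}\big),\qquad K=\frac d{\lambda^2r^2}.$$
The hypotheses give $\lambda r\ge1$, and hence
$$c\,(H+d/R^2)\,\epsilon^{-2}\le K\le d.$$
The instance satisfies Assumption 1 with probability at least $1-\lambda^2/4$. For small $\epsilon_0$, the algorithm therefore succeeds with probability at least $1/2$. We may fix its internal randomness so that this remains true.

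*Each episode reveals little.* By Lemma 3, $q(\theta)|\theta|\le r$ whenever $|\theta|\le R$. An episode at $\theta$ returns $1$ with probability $p=(1+V_v(\theta))/2\in[1/4,1/2]$. Since $\Psi'\le1/4$,
$$|\nabla_vp|\le\frac{\lambda\, q(\theta)|\theta|}{16\sqrt d}\le\frac1{16\sqrt K}.$$
So Lemma 4 applies with $I=1/(48K)$.

*Success confines $v$ to a small set.* Suppose that $\hat\theta$ is an $(\epsilon,1/16)$-solution. Since $V_v(0)\le-3/16$, we have $V_v(\hat\theta)\le-1/8$. Hence $q(\hat\theta)\ge1/4$ and $|\hat\theta|\le4r$.

Let $\Pi$ be the orthogonal projection onto $\hat\theta^\perp$, or onto a fixed hyperplane if $\hat\theta=0$. Rotation invariance gives $\Pi\nabla q(\hat\theta)=0$. Suppose that both $|\langle\hat\theta,v\rangle|\le\sqrt d/\lambda$ and $|\Pi v|^2\ge d/4$. Since $\Psi'\ge1/6$ on $[-1,1]$, (9) would give
$$|\Pi\nabla V_v(\hat\theta)|\ge\frac12\cdot\frac14\cdot\frac16\cdot\frac\lambda2=\frac\lambda{96}>\epsilon,$$
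a contradiction. Thus success implies $v\in A$, where $A$ is empty if $|\hat\theta|>4r$, and otherwise
$$A=\{v:|\langle\hat\theta,v\rangle|>\sqrt d/\lambda\}\cup\{v:|\Pi v|^2<d/4\}.$$
The Gaussian tail bound and the bound $P(\chi^2_D\le D/2)\le e^{-D/16}$ give
$$\gamma(A)\le2e^{-K/32}+e^{-d/32}\le3e^{-K/32}.$$

For small $\epsilon_0$, $K$ is large, and Lemma 4 yields
$$\frac12\le\frac{N/(96K)+\log2}{K/32-\log3}.$$
Hence $N\ge cK^2$. ∎

Theorems 1 and 2 together prove (1).

### C. The Whole Learning Curve

We now take $k=1$ and $R=\infty$, and require only Assumption 2. Then $U=F_{\delta^2}$ and $b=\alpha/\delta$. The accumulated noise influences the later updates, so it is not independent of the rest of the parameter. We therefore show that Gaussian noise is harmless for all parameters in a ball at once.

**Lemma 5.** Let $r\ge1$ and $0<\sigma\le1/(2r)$. There is a function $\Xi:\mathbb R^d\to[1,\infty)$ such that $E\,\Xi(\sigma'Z)\le e^4H$ for $0\le\sigma'\le\sigma$, and for every $x\in\mathbb R^d$,
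$$\sup_{|u|\le r}\mathrm{TV}(P_{u+x},P_u)\le\sigma rH\big(10Hr+3\log\Xi(x)\big).$$

*Proof.* Define
$$h_x(s,a)=\frac{|f_x(s,a)|+|Q(s,a)x|}\sigma,\qquad\omega_x(s)=\log\int e^{h_x(s,a)}\mu(da|s),\qquad\Xi(x)=E_0\sum_{l<T}e^{\omega_x(X_l)} .$$
For fixed $(s,a)$, the variable $h_{\sigma'Z}(s,a)$ is a 2-Lipschitz function of $Z$. Its mean is at most two, by Assumption 2 and the Gaussian Poincaré inequality. A 2-Lipschitz function $h$ satisfies $Ee^{h(Z)}\le e^{Eh(Z)+2}$ [13]. Fubini's theorem now gives the bound on $E\,\Xi$.

Fix $x$, a state $s$ and $u$ with $|u|\le r$. Put $g=f_{u+x}-f_u$. As a function of $u$, this has gradient of norm at most $|Qx|$ and equals $f_x$ at zero. Hence $|g|\le\sigma rh_x\le h_x/2$. Also $|f_u|\le r$.

For $0\le y\le1$, let $\pi^y\propto e^{f_u+yg}\mu(\cdot|s)$, and write $\pi^y(\cdot)$ for expectation under this law. Differentiating in $y$ gives
$$\mathrm{TV}(\pi^0,\pi^1)\le\sup_y\pi^y(|g|)\le\sigma r\sup_y\pi^y(h_x).$$
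By Jensen's inequality,
$$\mathrm{KL}(\pi^y\|\mu)\le\pi^y(f_u+yg)-\mu(f_u+yg)\le2r+\tfrac12\pi^y(h_x)+\tfrac12\omega_x(s).$$
The variational formula for relative entropy gives $\pi^y(h_x)\le\mathrm{KL}(\pi^y\|\mu)+\omega_x(s)$. Since $h_x$ is bounded, these two inequalities imply $\pi^y(h_x)\le4r+3\omega_x(s)$.

Couple the two policies until their actions first differ. This gives
$$\mathrm{TV}(P_{u+x},P_u)\le\sigma rH\Big(4r+3E_u\max_{l<T}\omega_x(X_l)\Big).$$
Since $dP_u/dP_0\le e^{2Hr}$, Jensen's inequality bounds the last expectation by $2Hr+\log\Xi(x)$. ∎

We also use Talagrand's inequality [22]. Any law $\nu$ on $\mathbb R^d$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.

**Theorem 3.** Let Assumption 2 hold, and let $t\ge1$ and $0<\epsilon\le1/2$. Run (4) with $k=1$ and
$$\delta=\frac{c\,\epsilon^2}{t^2H^4\log(2tH/\epsilon)},\qquad N=\lceil t^2/\delta^4\rceil,\qquad\alpha=t/N,$$
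where $c$ is sufficiently small. Then there is a random sequence with $y(0)=0$ and
$$y(n+1)=y(n)-\alpha\big(\nabla V(y(n))+e(n)\big)$$
such that, with probability at least $1-\epsilon$,
$$|e(n)|\le\epsilon\quad\text{and}\quad\mathrm{TV}(P_{\theta(n)},P_{y(n)})\le\epsilon\qquad\text{for all }n\le N .$$

*Proof.* Given $\mathcal F_n$, the vector $-Y_n\Delta(n)$ has density at most two with respect to $\gamma$, since it equals $\Delta(n)$ or $-\Delta(n)$. By Talagrand's inequality, we can enlarge the probability space and the filtration to obtain $Z_n\sim\gamma$, independent of $\mathcal F_n$, with
$$E\big[\,|Y_n\Delta(n)+Z_n|^2\,\big|\,\mathcal F_n\big]\le2\log2.$$
The couplings can be chosen measurably in $\theta(n)$ [24, Corollary 5.22].

Define
$$y(n)=-\alpha\sum_{i<n}\nabla U(\theta(i)),\qquad W_n=b\sum_{i<n}Z_i,\qquad\zeta_n=\theta(n)-y(n)-W_n ,$$
so that $e(n)=\nabla U(\theta(n))-\nabla V(y(n))$. Since $Nb^2\le\delta^2$, each $W_n$ is an isotropic Gaussian vector with coordinate variance at most $\delta^2$. By (5), $\zeta_n$ is a martingale with $E|\zeta_N|^2\le2\delta^2$. Doob's inequality shows that, with probability at least $1-\epsilon/2$,
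$$
\max_{n\le N}|\zeta_n|\le2\delta/\sqrt\epsilon\le1. \tag{10}
$$

By (2), $|y(n)|\le t\sqrt H$. Apply Lemma 5 with $r=t\sqrt H+2$ and $\sigma=2\delta$. By Markov's inequality, with probability at least $1-\epsilon/2$,
$$
\sum_{n\le N}\big(\Xi(W_n)+E_Z\,\Xi(W_n+\delta Z)\big)\le4e^4H(N+1)/\epsilon. \tag{11}
$$

Assume (10) and (11). Lemma 5 and Jensen's inequality give, for all $n\le N$ and $|u|\le r$,
$$\mathrm{TV}(P_{u+W_n},P_u)\le\eta,\qquad E_Z\,\mathrm{TV}(P_{u+W_n+\delta Z},P_u)\le\eta,$$
where $\eta=C\delta t^2H^3\log(1/\delta)$. For small $c$ we have $\eta\le\epsilon^2/(144H)$. Take $u=y(n)+\zeta_n$ and use (2). Then
$$\mathrm{TV}(P_{\theta(n)},P_{y(n)})\le\eta+\sqrt H|\zeta_n|\le\epsilon.$$

Next let $D_n(u)=U(u+W_n)-V(u)$. We have $|D_n|\le2\eta$ on the ball of radius $r$, and $\|\nabla^2D_n\|\le8H$. A central difference with increment $h=\sqrt{\eta/H}\le1$ shows that, for $|u|\le r-1$,
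$$|\nabla D_n(u)|\le2\eta/h+4Hh=6\sqrt{H\eta}\le\epsilon/2.$$
Taking $u=y(n)+\zeta_n$ again, we get $|e(n)|\le\epsilon/2+4H|\zeta_n|\le\epsilon$. ∎

Consequently, if policy gradient descent reaches a given cost by time $t$ whenever its gradient errors are at most $\epsilon$, then SF Reinforce reaches that cost to within $2\epsilon$, with probability at least $1-\epsilon$. This includes any guarantee of global optimality that tolerates such errors. The number of episodes is polynomial in $t$, $H$ and $1/\epsilon$, and depends neither on the feature dimension nor on the width of the network.

### D. Stochastic Shortest Path and Average Cost Problems

We now drop the bound $T\le H$. Let Assumption 1 hold, take $R=\infty$, and let the single-stage costs lie in $[-1,1]$. Let $T_0\ge1$ be a known integer and let $\epsilon\le1/32$.

**Corollary 1.**

(a) Suppose that the expected time to termination is at most $T_0$, from every state and under every $\pi_\theta$. Let $V$ be the expected total cost. Then $\widetilde O(T_0^6\epsilon^{-4})$ truncated episodes suffice to find an $(\epsilon,T_0/32)$-solution with probability at least $2/3$. If $T_0\ge34$ is even, $\epsilon\le\epsilon_0$ and $d\ge T_0^3/\epsilon^2$, then every return-only algorithm needs $cT_0^6\epsilon^{-4}$ episodes in the worst case.

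(b) Suppose that the process never terminates. Suppose that under every $\pi_\theta$ and from every state, the law of $X_{T_0}$ is within $1/4$ in total variation of a stationary law depending only on $\theta$. Let $V$ be the average cost. Then an $(\epsilon,1/16)$-solution can be found with probability at least $2/3$ from the costs along a single trajectory of length $\widetilde O(T_0^3\epsilon^{-4})$.

Neither upper bound depends on $d$.

*Proof.* In (a), let $V^m$ be the expected cost of the first $m$ stages. In (b), let $V^m$ be the expected cost of the $m$th stage from a fixed state. The Markov property gives, in both cases,
$$\sup_\theta|V^m-V|\le CT_0\,2^{-m/(2T_0)}.$$
By (2), $\|\nabla^2V^m\|\le4m^2$. A central difference shows that any $C^2$ function $D$ on $\mathbb R^d$ satisfies $|\nabla D|^2\le2\sup|D|\,\sup\|\nabla^2D\|$. Apply this to $V^{j+1}-V^j$ and sum over $j\ge m$. It follows that $V$ is continuously differentiable and that, for $m=\lceil CT_0\log(T_0/\epsilon)\rceil$,
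$$|V^m-V|\le\epsilon/4,\qquad|\nabla V^m-\nabla V|\le\epsilon/2.$$

For (a), apply Theorem 1 to $V^m/m$, with horizon $m$, accuracy $\epsilon/(2m)$ and $\kappa=T_0/(64m)$. For the lower bound, take the instance of Theorem 2 with $H=T_0/2$ and accuracy $\epsilon/H$. Replace its terminal cost $G$ by $H$ further stages, each of cost $G$. This multiplies $V$ by $H$, and even a truncated episode reveals nothing beyond $G$.

For (b), apply Theorem 1 to $V^m$, with horizon $m$, accuracy $\epsilon/2$ and $\kappa=1/32$. In place of each episode, use the next $m$ stages of the running trajectory and take the last cost as the return. Whatever the state at the start of the block, the conditional law of $Y_n$ changes by at most $CT_0\,2^{-m/(2T_0)}$ in total variation. If the constant in $m$ is large enough, all $N$ signs can therefore be coupled with those of the episodic algorithm with probability at least $11/12$. The trajectory has length $Nm=\widetilde O(T_0^3\epsilon^{-4})$. ∎

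## V. Conclusions

For log-linear policies in high dimension, policy search from returns alone has minimax complexity $\widetilde\Theta((H+d/R^2)^2\epsilon^{-4})$. Without projection, a one-measurement SF algorithm has the same guarantee as Reinforce up to logarithms. The algorithm also handles the average cost criterion on one trajectory, without a recurrent state or resets.

The sharp bounds concern first-order stationarity and log-linear policies. For two-layer networks, Theorem 3 removes the dimension, but with a much larger polynomial, and deeper networks are not covered. The exact logarithmic factors and the complexity for $d<H\epsilon^{-2}$ are not determined here.
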